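\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\dK}{d_{\mathrm K}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Continuity and Stability of Bayesian Nash Equilibrium under Kantorovich-Lipschitz Beliefs:\\ Weierstrass Equilibria and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Xu show that the equilibrium of a contractive Bayesian game is Lipschitz continuous and responds linearly to Kantorovich perturbations of beliefs, provided that beliefs are Lipschitz in own type under total variation. We ask what survives when beliefs are only $\Gamma$-Lipschitz under the Kantorovich metric. We consider strongly concave games with a common prior, marginal utilities that are Lipschitz in types, and contraction modulus $\alpha$. Both conclusions survive if $\alpha\Gamma<1$. Whenever $\alpha\Gamma\ge1$, both fail in a two-player quadratic game whose equilibrium is a Weierstrass function. For $\alpha\Gamma>1$, the best exponent of H\"older continuity and of stability in the supremum norm is exactly $\log(1/\alpha)/\log\Gamma$. In mean square the common prior changes the order of the exponent from $1-\alpha$ to $\sqrt{1-\alpha}$. For games with separable interaction and perturbations that preserve the marginals, the exponent is at least $\arcosh(1/\alpha)/\log(6\Gamma+9)$. For $\Gamma\ge5/4$ this is optimal within a factor that is below five and tends to one as $\Gamma\to\infty$. The proof also gives the exact worst-case rate at which higher-order beliefs lose their mean-square influence in separable games.
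\end{abstract}

\section{Introduction}

In a Bayesian game \cite{Harsanyi}, each player observes a private type and updates a common prior to a belief about the rivals' types. With continuous types, a Bayesian Nash equilibrium (BNE) is a tuple of functions. The regularity of these functions governs how well the equilibrium can be discretized, and how much it moves when the prior is replaced by an estimate.

Meirowitz \cite{Meirowitz} obtains a continuous BNE under an equicontinuity condition, and Guo et al.\ \cite{Guo} give verifiable conditions for it. Ui \cite{Ui} derives uniqueness from variational inequalities. Su and Xu \cite{SuXu} use a contraction argument. They prove that the unique BNE is Lipschitz continuous \cite[Theorem 4.2]{SuXu}, and that its displacement is at most linear in the Kantorovich distance between the true and perturbed beliefs \cite[Theorem 6.1]{SuXu}. Tao and Xu \cite{TaoXu} study games in which the type distribution has to be learned.

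The stability theorem of Su and Xu involves two metrics. Perturbations are measured under the Kantorovich metric, but the true beliefs must be Lipschitz in own type under total variation. The total variation modulus is large when types are strongly correlated, and it is typically infinite when a player assigns positive probability to an exact relation between types. It is therefore natural to ask whether the Kantorovich metric can serve in both roles.

A parallel question has been studied for Markov decision processes. With discount factor $\alpha$ and a transition kernel that is $\Gamma$-Lipschitz under the Kantorovich metric, the value function is Lipschitz if $\alpha\Gamma<1$ \cite{Hinderer}. Otherwise it is H\"older continuous with critical exponent $\log(1/\alpha)/\log\Gamma$, and it may fail to be differentiable \cite{Maran,Harder}. The positive part of this theory carries over to games. Its examples do not, because they use arbitrary expanding dynamics, whereas beliefs derived from a common prior must share a stationary distribution \cite{Samet}. For two players they form a reversible Markov chain.

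Another stream of research concerns higher-order beliefs. Weinstein and Yildiz \cite{WY} show that their influence decays geometrically under a contraction condition. Rubinstein's example \cite{Rubinstein} and the critical path theorem of Kajii and Morris \cite{KM} show that a common prior may permit a large effect at individual types while limiting the effect ex ante. We find the same contrast for the regularity of equilibrium. Let $\alpha$ be the contraction modulus and $\Gamma$ the Kantorovich modulus of beliefs. The contributions are as follows.

\begin{itemize}
\item \textbf{The threshold and the uniform exponent.}
Lipschitz continuity and linear stability hold for all games in the class of Section~\ref{se:model} if and only if $\alpha\Gamma<1$. At and above the threshold, a two-player quadratic game with uniform marginals can have a nowhere differentiable equilibrium. For $\alpha\Gamma>1$, the best exponent in the supremum norm is exactly $\log(1/\alpha)/\log\Gamma$, so the common prior does not improve it (Theorems~\ref{thm:unif} and~\ref{thm:unif-sharp}).

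\item \textbf{A square-root law in mean square.}
Suppose that $\alpha\Gamma\ge1$, that $\Gamma\ge5/4$, and that marginal utility is additively separable in own and rivals' actions. For perturbations that preserve the marginals, the best mean-square exponent $s_2$ satisfies
\[
\frac{\arcosh(1/\alpha)}{\log(6\Gamma+9)}\le s_2\le\frac{\arcosh(1/\alpha)}{\log\lfloor\Gamma+\sqrt{\Gamma^2-1}\rfloor}.
\]
For two players, $6\Gamma+9$ improves to $2\Gamma+8$ (Theorems~\ref{thm:ms} and~\ref{thm:ms-sharp}). The numerator behaves like $\sqrt{2(1-\alpha)}$ as $\alpha\to1$. The lower bound allows nonlinear utilities, vector actions, constraints and any number of players. A version of it holds without separability when curvature is bounded.

\item \textbf{Higher-order beliefs.}
In separable games, the first $k$ orders of belief determine the equilibrium up to a mean-square error $O(\varrho^k)$, where $\varrho=\alpha/(1+\sqrt{1-\alpha^2})<\alpha$. This rate is attained (Theorem~\ref{thm:orders}).
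\end{itemize}

The mean-square bounds use Peaceman--Rachford splitting \cite{LM} as a device of proof. Splitting a stochastic problem into a scenario step and an information step is the idea of progressive hedging \cite{RS}. Square-root convergence rates for such splittings are known \cite{Giselsson}. For linear problems, $\varrho$ is the Chebyshev rate that appears in \cite{DMS}; see also \cite{Carne} for reversible chains. Our observation is that each step of the splitting uses one order of belief, and so costs only a factor $O(\Gamma)$ in the Lipschitz modulus.

Section~\ref{se:model} sets out the model, and Section~\ref{se:response} gives estimates for the optimal response. Sections~\ref{se:unif} and~\ref{se:ms} treat the supremum norm and the mean square respectively. Section~\ref{se:concl} lists what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm. Products of type spaces carry the metric $|\theta-\theta'|:=\max_j\|\theta_j-\theta_j'\|$. The Kantorovich distance is $\dK(\nu,\nu'):=\sup\{\int\varphi\,d(\nu-\nu'):\Lip(\varphi)\le1\}$. Pairing with unit vectors gives $\|\int\varphi\,d(\nu-\nu')\|\le\Lip(\varphi)\dK(\nu,\nu')$ for vector-valued $\varphi$. The letter $C$ denotes constants that may depend on the game, but not on an iteration index or on the perturbation. In all upper bounds they depend on the prior only through $\Gamma$.

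\section{The Model}\label{se:model}

Each player $i\in N:=\{1,\dots,n\}$, $n\ge2$, has a type space $\Theta_i\subset\R^{d_i}$, an action space $\A_i\subset\R^{z_i}$ and a utility function $u_i(a,\theta)$. The spaces are nonempty, compact and convex. The common prior $\eta$ has full support on $\Theta:=\prod_i\Theta_i$ and has marginals $\eta_i$. The beliefs $\eta_i(\cdot\mid\theta_i)$ are measurable versions of its conditional distributions, fixed for every $\theta_i$.

Let $\F$ be the set of profiles $f=(f_i)_{i\in N}$ of measurable functions $f_i:\Theta_i\to\A_i$. The optimal response mapping is
\[
\Psi_i(f)(\theta_i):=\argmax_{a_i\in\A_i}\int u_i(a_i,f_{-i}(\theta_{-i}),\theta)\,d\eta_i(\theta_{-i}\mid\theta_i),
\]
and a BNE is a fixed point of $\Psi$.

\begin{assumption}\label{ass:u}
For $i\in N$:
(a) $u_i$ and $g_i:=\nabla_{a_i}u_i$ are continuous, and $u_i$ is strongly concave in $a_i$ with modulus $\sigma_i>0$;
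(b) for all arguments,
\[
\|g_i(a_i,a_{-i},\theta)-g_i(a_i,a'_{-i},\theta')\|\le\sum_{j\ne i}\tau_{ij}\|a_j-a_j'\|+\kappa|\theta-\theta'|;
\]
(c) the matrix $M$ with $M_{ii}=0$ and $M_{ij}=\tau_{ij}/\sigma_i$ satisfies $Mw\le\alpha w$ and $M^\top v\le\alpha v$ for some $\alpha\in(0,1)$ and $v,w\in\R^n_{++}$.
\end{assumption}

Part (c) is the contraction condition of \cite{SuXu}. Suitable $v,w$ exist for every $\alpha$ above the spectral radius $\rho(M)$, by Neumann series. They also exist for $\alpha=\rho(M)$ when $M$ is irreducible. The next assumption replaces the total variation condition \cite[Assumption 3.3(c)]{SuXu}.

\begin{assumption}\label{ass:belief}
For $i\in N$ and $\theta_i,\theta_i'\in\Theta_i$,
$\dK\big(\eta_i(\cdot\mid\theta_i),\eta_i(\cdot\mid\theta_i')\big)\le\Gamma\|\theta_i-\theta_i'\|$.
\end{assumption}

Replace $a_i$ by $a_i/w_i$ and $u_i$ by $u_i/(\sigma_iw_i^2)$, and take $\pi_i$ proportional to $v_iw_i$. We may then assume that
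\begin{equation}\label{eq:norm}
\sigma_i=1,\qquad\sum_jM_{ij}\le\alpha,\qquad\sum_i\pi_iM_{ij}\le\alpha\pi_j,\qquad\sum_i\pi_i=1.
\end{equation}
For an action profile put $|a|_\infty:=\max_i\|a_i\|$ and $|a|_\pi^2:=\sum_i\pi_i\|a_i\|^2$. By \eqref{eq:norm} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:schur}
\sum_i\pi_i\Big(\sum_jM_{ij}t_j\Big)^2\le\alpha\sum_{i,j}\pi_iM_{ij}t_j^2\le\alpha^2\sum_j\pi_jt_j^2,\qquad t\in\R^n.
\end{equation}
For a function $x$ from $\Theta$ to $\prod_i\R^{z_i}$, let $\|x\|_\infty:=\sup_\theta|x(\theta)|_\infty$ and $\|x\|_2^2:=\int|x|_\pi^2\,d\eta$. We write $\Lip(x)$ for its Lipschitz modulus with respect to $|\cdot|_\infty$.

A \emph{perturbation} is any prior $\mu$ together with measurable versions of its conditional distributions. Put
\[
\epsilon_i(\theta_i):=\dK\big(\eta_i(\cdot\mid\theta_i),\mu_i(\cdot\mid\theta_i)\big),\quad
d_\infty(\eta,\mu):=\max_i\sup_{\theta_i}\epsilon_i(\theta_i),\quad
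d_2(\eta,\mu):=\max_i\|\epsilon_i\|_{L^2(\eta_i)}.
\]
We write $\Psi^\mu$ for the response mapping under $\mu$. The equilibria under $\eta$ and $\mu$ are denoted by $f^*$ and $f^*_\mu$. They exist and are unique by Lemma~\ref{lem:resp}(i) below.

\begin{definition}\label{def}\rm
Let $0<s\le1$. The equilibrium $f^*$ is
\begin{itemize}
\item \emph{uniformly $s$-H\"older} if $\|f_i^*(\theta_i)-f_i^*(\theta_i')\|\le C\|\theta_i-\theta_i'\|^s$ for all $i,\theta_i,\theta_i'$;
\item \emph{uniformly $s$-stable} if $\|f^*-f^*_\mu\|_\infty\le C\,d_\infty(\eta,\mu)^s$ for every perturbation $\mu$;
\item \emph{$s$-H\"older in mean square} if $\|f_i^*(X)-f_i^*(X')\|_{L^2}\le C\|X-X'\|_{L^2}^s$ for all $i$ and all pairs of random variables $X,X'$ that each have law $\eta_i$;
\item \emph{$s$-stable in mean square} if $\|f^*-f^*_\mu\|_2\le C\,d_2(\eta,\mu)^s$ for every perturbation $\mu$ with the same marginals as $\eta$.
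\end{itemize}
\end{definition}

The restriction to equal marginals is the one used in \cite[Assumption 6.2]{SuXu}.

\section{Lipschitz continuity of the optimal response}\label{se:response}

We first record three estimates. The first is \cite[Theorem 3.1]{SuXu} in our norms, and the third appears in the proof of \cite[Theorem 6.1]{SuXu}.

\begin{lemma}\label{lem:resp}
Let Assumptions \ref{ass:u} and \ref{ass:belief} hold, let $f,f'\in\F$, and let $\mu$ be a perturbation.
\begin{itemize}
\item[(i)] $\|\Psi^\mu f-\Psi^\mu f'\|_\infty\le\alpha\|f-f'\|_\infty$. The same holds for $\|\cdot\|_2$ if $\mu$ has the marginals of $\eta$.
\item[(ii)] $\Lip(\Psi f)\le\kappa(1+\Gamma)+\alpha\Gamma\Lip(f)$.
\item[(iii)] $\|\Psi_i(f)(\theta_i)-\Psi^\mu_i(f)(\theta_i)\|\le(\kappa+\alpha\Lip(f))\,\epsilon_i(\theta_i)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
By Lemma~\ref{lem:app} in the Appendix, it suffices in each case to compare expected marginal utilities at a fixed own action. This gives
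\[
\|\Psi_i^\mu(f)(\theta_i)-\Psi_i^\mu(f')(\theta_i)\|\le\sum_jM_{ij}\int\|f_j-f_j'\|\,d\mu_i(\theta_{-i}\mid\theta_i).
\]
Part (i) follows from \eqref{eq:norm}, Jensen's inequality and \eqref{eq:schur}. The function $g_i(a_i,f_{-i}(\theta_{-i}),\theta)$ is Lipschitz in $\theta_i$ with modulus $\kappa$, and in $\theta_{-i}$ with modulus $\kappa+\alpha\Lip(f)$. Parts (ii) and (iii) follow from the definition of $\dK$. \hfill$\square$

\medskip
Both continuity and stability are governed by how well $f^*$ can be approximated by Lipschitz profiles.

\begin{lemma}\label{lem:approx}
Let Assumptions \ref{ass:u} and \ref{ass:belief} hold. Let $p\in\{2,\infty\}$, $0<r<1$ and $K\ge1/r$. Suppose that profiles $f^k\in\F$, $k\ge1$, satisfy
\[
\|f^k-f^*\|_p\le Cr^k,\qquad\Lip(f^k)\le C(rK)^k.
\]
Then $f^*$ is $s$-H\"older and $s$-stable with $s=\log(1/r)/\log K$. This holds uniformly if $p=\infty$, and in mean square if $p=2$.
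\end{lemma}

\noindent\textbf{Proof.}
Fix $D>0$ at least as large as the diameter of $\Theta$. For $0<t\le D$, choose $k\ge1$ with $K^{-k}<t/D\le K^{1-k}$. Then $r^k=K^{-ks}\le(t/D)^s$ and $t(rK)^k\le DKr^k$. Hence
\begin{equation}\label{eq:Kfun}
\inf_k\Big\{\|f^k-f^*\|_p+t\big(1+\Lip(f^k)\big)\Big\}\le Ct^s,\qquad0\le t\le D,
\end{equation}
where the case $t=0$ follows by letting $k\to\infty$.

For continuity, insert $f_i^k$ by the triangle inequality and apply \eqref{eq:Kfun} with $t=\|\theta_i-\theta_i'\|$ or $t=\|X-X'\|_{L^2}$. For stability, Lemma~\ref{lem:resp}(i) and (iii) give
\[
(1-\alpha)\|f^*-f_\mu^*\|_p\le\|\Psi f^*-\Psi^\mu f^*\|_p\le2\alpha\|f^*-f^k\|_p+\big(\kappa+\Lip(f^k)\big)d_p(\eta,\mu).
\]
Now apply \eqref{eq:Kfun} with $t=d_p(\eta,\mu)$. \hfill$\square$

\section{Uniform continuity and stability}\label{se:unif}

\subsection{The threshold and the exponent}

\begin{theorem}[Uniform H\"older continuity and stability]\label{thm:unif}
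Let Assumptions \ref{ass:u} and \ref{ass:belief} hold.
\begin{itemize}
\item[(i)] If $\alpha\Gamma<1$, then $f^*$ is $1$-H\"older and $1$-stable, both uniformly and in mean square.
\item[(ii)] If $\alpha\Gamma>1$, then $f^*$ is uniformly $s_\infty$-H\"older and uniformly $s_\infty$-stable, where
\[
s_\infty:=\frac{\log(1/\alpha)}{\log\Gamma}.
\]
\end{itemize}
\end{theorem}

When $\alpha\Gamma=1$, increasing $\Gamma$ slightly gives every exponent below one. The argument is the one used for value functions in \cite{Hinderer,Maran,Harder}.

\medskip\noindent\textbf{Proof.}
Let $f^0$ be constant and $f^k:=\Psi f^{k-1}$. Then $\|f^k-f^*\|_2\le\|f^k-f^*\|_\infty\le C\alpha^k$. By Lemma~\ref{lem:resp}(ii), $\Lip(f^k)\le C$ in case (i) and $\Lip(f^k)\le C(\alpha\Gamma)^k$ in case (ii). Apply Lemma~\ref{lem:approx} with $r=\alpha$, and with $K=1/\alpha$ or $K=\Gamma$ respectively. \hfill$\square$

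\subsection{Optimality under a common prior}

All examples have the following form. Let $\eta_0$ be a symmetric distribution on $[0,1]^2$ whose marginal $m$ is atomless and has full support. Let $P_0\varphi(x)$ be the conditional expectation of $\varphi(\theta_2)$ given $\theta_1=x$ under $\eta_0$. Fix $\lambda\in(0,1)$ and a nonzero Lipschitz function $b$. The \emph{test game} has two players, $\Theta_i=[0,1]$, and
\begin{equation}\label{eq:test}
u_i(a,\theta)=a_i\big(b(\theta_i)+\alpha a_{-i}\big)-\tfrac12a_i^2,\qquad\eta=\lambda\eta_0+(1-\lambda)\,m\otimes m.
\end{equation}
The action spaces are $[-R,R]$ with $R:=\sup|b|/(1-\alpha)$, so the constraints never alter a response.

The prior has full support, and Assumption~\ref{ass:u} holds with modulus $\alpha$. Beliefs are given by the operator $P\varphi:=\lambda P_0\varphi+(1-\lambda)\int\varphi\,dm$. Assumption~\ref{ass:belief} says that $\Lip(P\varphi)\le\Gamma\Lip(\varphi)$. In equilibrium both players use the unique bounded solution of
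\begin{equation}\label{eq:F}
F=b+\alpha PF,\qquad\text{that is,}\qquad F=\sum_{j\ge0}\alpha^jP^jb.
\end{equation}

\begin{theorem}[The threshold and the uniform exponent are optimal]\label{thm:unif-sharp}
Let $0<\alpha<1$.
\begin{itemize}
\item[(i)] If $\alpha\Gamma\ge1$, there is a test game with uniform marginals that satisfies Assumption~\ref{ass:belief} and whose equilibrium strategy is nowhere differentiable. Its equilibrium is not uniformly $1$-stable.
\item[(ii)] If $\alpha\Gamma>1$ and $s_\infty<s\le1$, there is a test game that satisfies Assumption~\ref{ass:belief} and whose equilibrium is neither uniformly $s$-H\"older nor uniformly $s$-stable.
\end{itemize}
\end{theorem}

The perturbations that witness instability are histograms of the true prior. We describe them first.

\begin{lemma}[Histogram priors]\label{lem:hist}
Consider a test game satisfying Assumption~\ref{ass:belief}. Partition $[0,1]$ into finitely many nondegenerate intervals of length at most $\delta$. Let $\mu$ be obtained by drawing $\theta\sim\eta$ and then redrawing each coordinate, independently, from $m$ conditioned on the interval that contains it. Then $\mu$ has marginals $m$, and $d_\infty(\eta,\mu)\le(1+\Gamma)\delta$. Its equilibrium strategy $F_\mu$ is such that $F_\mu-b$ is constant on each interval.

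Consequently, if the equilibrium is not uniformly $s$-H\"older, then it is not uniformly $s$-stable.
\end{lemma}

\noindent\textbf{Proof.}
Redrawing preserves the marginals. Let $\Pi$ denote averaging over the intervals with respect to $m$. Beliefs under $\mu$ are given by $\Pi P\Pi$. If $\Lip(\varphi)\le1$, then
\[
|P\varphi-\Pi P\Pi\varphi|\le|P\varphi-\Pi P\varphi|+|\Pi P(\varphi-\Pi\varphi)|\le\Gamma\delta+\delta.
\]
Moreover, $F_\mu-b=\alpha\Pi P\Pi F_\mu$ is constant on each interval.

For the last assertion, take $x<x'$ and $\delta=x'-x$, and use a partition in which $[x,x']$ is one of the intervals. Then
$2\sup|F-F_\mu|\ge|F(x)-F(x')|-\Lip(b)\delta$.
If $|F(x)-F(x')|/\delta^s$ is unbounded, then so is $\sup|F-F_\mu|/\delta^s$. \hfill$\square$

\medskip
Write $c(t):=(t+1/t)/2$. The next example is used here and again in Section~\ref{se:ms}.

\begin{example}[A Weierstrass equilibrium]\label{ex:W}\rm
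Fix an integer $L\ge2$ and $\lambda\in(0,1)$. The map $T(x):=\operatorname{dist}(Lx,2\mathbb Z)$ of $[0,1]$ is $L$-Lipschitz and preserves Lebesgue measure. It has $L$ affine inverse branches $T_1,\dots,T_L$, each with slope $\pm1/L$. Let $X$ be uniform, and let $\eta_0$ be the equal mixture of the laws of $(X,T(X))$ and $(T(X),X)$. Then $m$ is uniform and
\[
P_0=\tfrac12(U+V),\qquad U\varphi:=\varphi\circ T,\qquad V\varphi:=\frac1L\sum_{l=1}^L\varphi\circ T_l.
\]
Hence Assumption~\ref{ass:belief} holds for every $\Gamma\ge\lambda c(L)$.

Let $e_j(x):=\cos(\pi L^jx)$ for $j\ge0$. Then $Ue_j=e_{j+1}$, $Ve_{j+1}=e_j$ and $\int e_j\,dx=0$. Also $Ve_0=0$. Indeed, $V$ is the adjoint of $U$, so for every integer $l\ge0$,
\[
\int_0^1Ve_0(x)\cos(\pi lx)\,dx=\int_0^1\cos(\pi x)\cos(\pi lLx)\,dx=0.
\]
Define $r\in(0,1)$ by $c(r)=1/(\alpha\lambda)$, and put
\begin{equation}\label{eq:W}
W(x):=\sum_{j\ge0}r^j\cos(\pi L^jx).
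\end{equation}
Comparing coefficients gives $P_0W=c(r)W-e_0/(2r)$. Therefore $W-\alpha PW=\frac{\alpha\lambda}{2r}e_0$. By \eqref{eq:F}, the test game with $b(x):=\frac{\alpha\lambda}{2r}\cos(\pi x)$ has equilibrium strategy $W$.
\end{example}

\noindent\textbf{Proof of Theorem~\ref{thm:unif-sharp}.}
\underline{Part (i)}.
In Example~\ref{ex:W}, choose $L$ with $c(L)>\Gamma$ and put $\lambda:=\Gamma/c(L)$. Then
\[
c(1/r)=c(r)=\frac{c(L)}{\alpha\Gamma}\le c(L),
\]
so $rL\ge1$. Hardy \cite{Hardy} proved that \eqref{eq:W} has no finite derivative at any point when $0<r<1$ and $rL\ge1$. In particular $W$ is not Lipschitz, and Lemma~\ref{lem:hist} applies with $s=1$.

\underline{Part (ii)}.
We construct a prior under which a type near zero is almost sure that the rival's type is $\Gamma$ times larger. As in \cite{Rubinstein}, this is consistent with a common prior because such types are very rare.

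Let $\ell:=\log\Gamma>0$, and let $Y$ be normal with mean $0$ and variance $\ell$. Let $\eta_0$ be the law of
\[
\big(e^{-|Y+\ell/2|},\ e^{-|Y-\ell/2|}\big).
\]
It is symmetric because $Y$ is, and its marginal is atomless with full support.

Condition on the first coordinate being $x=e^{-y}$. Then $Y=y-\ell/2$ or $Y=-y-\ell/2$, with odds $1:e^{-y}$. The second coordinate is $e^{-|y-\ell|}$ or $e^{-y-\ell}$ respectively. Thus we may take
\[
P_0\varphi(x)=\frac{\varphi(S(x))+x\,\varphi(x/\Gamma)}{1+x},\qquad S(x):=\min\Big\{\Gamma x,\frac1{\Gamma x}\Big\},\quad S(0):=0.
\]
We have $S(x)\ge x/\Gamma$ on $[0,1]$, and $|S'(x)|=S(x)/x$ almost everywhere. If $\Lip(\varphi)\le1$, then $P_0\varphi$ is Lipschitz, and almost everywhere
\[
|(P_0\varphi)'(x)|\le\frac{S(x)/x+x/\Gamma}{1+x}+\frac{S(x)-x/\Gamma}{(1+x)^2}\le\frac{S(x)/x+S(x)}{1+x}=\frac{S(x)}x\le\Gamma.
\]
So Assumption~\ref{ass:belief} holds.

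Take $b(x):=x$. We have $P^jb=\lambda^jP_0^jb+(1-\lambda^j)\int b\,dm$, with $P_0^jb\ge0$ and $P_0^jb(0)=0$. Keep only the term $j=k$ of \eqref{eq:F}, and within it only the path $\Gamma^{-k}\to\Gamma^{-k+1}\to\dots\to1$. This gives
\[
F(\Gamma^{-k})-F(0)\ge(\alpha\lambda)^k\prod_{j=1}^k\frac1{1+\Gamma^{-j}}\ge e^{-1/(\Gamma-1)}(\alpha\lambda)^k.
\]
Since $s>s_\infty$, we can choose $\lambda<1$ with $\alpha\lambda>\Gamma^{-s}$. Then $F$ is not $s$-H\"older at zero, and Lemma~\ref{lem:hist} completes the proof. \hfill$\square$

\begin{remark}\rm
The obstruction persists, in quantitative form, for smooth priors. Let $H_t$ be the transition operator of Brownian motion reflected in $[0,1]$. It is symmetric and does not increase Lipschitz moduli. In part (i), replace $P$ by $H_tPH_t$. The new prior has a smooth positive density, so it meets the total variation condition of \cite{SuXu}, and it satisfies Assumption~\ref{ass:belief} with the same $\Gamma$. By \eqref{eq:F}, its equilibrium tends uniformly to $W$ as $t\to0$. Hence, when $\alpha\Gamma\ge1$, no bound on the Lipschitz modulus of the equilibrium can depend on the prior only through $\Gamma$.
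\end{remark}

\section{Mean-square continuity and stability}\label{se:ms}

The example behind Theorem~\ref{thm:unif-sharp}(ii) relies on rare types. We now show that this is unavoidable when $\alpha$ is close to one, under the following additional structure.

\begin{assumption}\label{ass:sep}
One of the following holds for all $i\in N$.
\begin{itemize}
\item[(a)] \emph{Separable interaction:} $g_i(a_i,a_{-i},\theta)-g_i(a_i,a_{-i}',\theta)$ does not depend on $a_i$. In this case set $\bar\alpha:=\alpha$.
\item[(b)] \emph{Bounded curvature:} $u_i$ is twice continuously differentiable in $a_i$, with $-\Lambda\sigma_iI\preceq\nabla^2_{a_i}u_i\preceq-\sigma_iI$ for some $\Lambda\ge1$. In this case set $\bar\alpha:=1-(1-\alpha)/\Lambda$.
\end{itemize}
\end{assumption}

Case (a) covers every utility of the form $\chi_i(a_i,\theta)+a_i^\top\psi_i(a_{-i},\theta)$, with no linearity required of $\chi_i$ or $\psi_i$. It includes the test games and all the example games analysed in \cite{SuXu}. We call such games \emph{separable}. Define
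\begin{equation}\label{eq:rho}
\varrho:=\frac{\bar\alpha}{1+\sqrt{1-\bar\alpha^2}},\qquad\text{so that}\qquad\bar\alpha=\frac{2\varrho}{1+\varrho^2},\quad\log\frac1\varrho=\arcosh\frac1{\bar\alpha}.
\end{equation}

\subsection{The square-root law}

\begin{theorem}[Mean-square H\"older continuity and stability]\label{thm:ms}
Let Assumptions \ref{ass:u}, \ref{ass:belief} and \ref{ass:sep} hold with $\alpha\Gamma\ge1$. Then $f^*$ is $s$-H\"older and $s$-stable in mean square for
\[
s=\frac{\arcosh(1/\bar\alpha)}{\log K},\qquad K:=6\Gamma+9.
\]
For two-player separable games, the same holds with $K:=2\Gamma+8$.
\end{theorem}

The proof replaces the iteration $f^k=\Psi f^{k-1}$ by a scheme whose auxiliary variables depend on the whole type profile. Each round has an ex post step and an interim step. The ex post step does not involve beliefs. It contracts by the factor $\varrho$ and increases Lipschitz moduli by at most a constant factor. The interim step is nonexpansive in mean square, and it is the only place where $\Gamma$ enters.

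\medskip\noindent\textbf{Proof.}
\underline{Step 1: decomposition}.
We claim that a fixed positive multiple of $g_i$ can be written as
\begin{equation}\label{eq:dec}
\psi_i(a,\theta)-a_i+\nabla_{a_i}h_i(a_i,\theta)
\end{equation}
with the following properties. The function $h_i$ is concave in $a_i$. The maps $\psi_i$ and $\nabla_{a_i}h_i$ are Lipschitz in $\theta$, uniformly in actions. The map $\psi(\cdot,\theta)$ is $\bar\alpha$-Lipschitz for both $|\cdot|_\infty$ and $|\cdot|_\pi$.

In case (a), fix an action profile $a^0$ and put
\[
\psi_i(a,\theta):=g_i(a_i^0,a_{-i},\theta),\qquad
h_i(a_i,\theta):=u_i(a_i,a^0_{-i},\theta)-a_i^\top g_i(a^0,\theta)+\tfrac12\|a_i\|^2.
\]
Then \eqref{eq:dec} equals $g_i$, and the claim follows from \eqref{eq:norm} and \eqref{eq:schur}.

In case (b), put $\psi_i:=a_i+g_i/\Lambda$ and $h_i:=0$. The matrix of blockwise Lipschitz moduli of $\psi$ is bounded by $(1-1/\Lambda)I+M/\Lambda$. This matrix satisfies \eqref{eq:norm}, and hence \eqref{eq:schur}, with $\bar\alpha$ in place of $\alpha$.

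We extend $\psi(\cdot,\theta)$ to $\prod_i\R^{z_i}$ by first projecting each $a_i$ onto $\A_i$. This preserves the Lipschitz bounds.

\underline{Step 2: the scheme}.
Let $\gamma:=(1+\varrho^2)/(1-\varrho^2)$. Given a bounded measurable $x:\Theta\to\prod_i\R^{z_i}$, the \emph{ex post step} solves
\[
a+\gamma\big(a-\psi(a,\theta)\big)=x(\theta)
\]
for $a=a(\theta)$ at each $\theta$, and returns $y:=2a-x$. By \eqref{eq:rho}, these equations are equivalent to
\begin{equation}\label{eq:expost}
a=\frac{1-\varrho^2}2\,x+\frac\varrho{\bar\alpha}\,\psi(a,\theta),\qquad y=-\varrho^2x+\frac{2\varrho}{\bar\alpha}\,\psi(a,\theta).
\end{equation}
The first is a fixed-point equation with contraction modulus $\varrho$, so it has a unique solution, which is measurable in $\theta$.

Given $y$, the \emph{interim step} computes
\begin{equation}\label{eq:interim}
f_i(\theta_i):=\argmax_{a_i\in\A_i}\int\Big[\gamma h_i(a_i,\theta)-\tfrac12\|a_i-y_i(\theta)\|^2\Big]d\eta_i(\theta_{-i}\mid\theta_i)
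\end{equation}
and returns $x^+:=2f-y$. Starting from $x^0:=0$, round $k\ge1$ produces $a^k,y^k,f^k,x^k$ from $x^{k-1}$. Note that $f^k\in\F$.

The bounded function $x^*:=f^*+\gamma(f^*-\psi(f^*,\theta))$ is a fixed point of the scheme. Indeed, its ex post step gives $a=f^*$ and $y^*=f^*-\gamma(f^*-\psi(f^*,\theta))$. The gradient of the objective in \eqref{eq:interim} at $f_i^*(\theta_i)$ is then $\gamma$ times the conditional expectation of \eqref{eq:dec} at $f^*$. So the interim step gives $f^*$, and $2f^*-y^*=x^*$.

\underline{Step 3: mean-square error}.
Let $\Delta$ denote the difference between two runs of a step. In the ex post step, fix $\theta$ and put $q:=\Delta\psi/\bar\alpha$, so that $|q|_\pi\le|\Delta a|_\pi$. By \eqref{eq:expost} and $y=2a-x$,
\[
\Delta x=\frac2{1-\varrho^2}(\Delta a-\varrho q),\qquad\Delta y=\frac{2\varrho}{1-\varrho^2}(q-\varrho\Delta a).
\]
Moreover,
\[
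|\Delta a-\varrho q|_\pi^2-|q-\varrho\Delta a|_\pi^2=(1-\varrho^2)\big(|\Delta a|_\pi^2-|q|_\pi^2\big)\ge0.
\]
Hence $|\Delta y|_\pi\le\varrho|\Delta x|_\pi$ at every $\theta$.

In the interim step, add the variational inequalities for the two maximizers and use the concavity of $h_i$. This gives
\[
\int(\Delta y_i-\Delta f_i)^\top\Delta f_i\;d\eta_i(\theta_{-i}\mid\theta_i)\ge0\qquad\text{for all }i,\ \theta_i.
\]
Integrate against $\pi_i\eta_i$ and sum over $i$. Because the prior is common, every term becomes an integral with respect to the same measure $\eta$. Thus $\langle\Delta y-\Delta f,\Delta f\rangle\ge0$ in the inner product of $\|\cdot\|_2$. It follows that $\|\Delta f\|_2\le\|\Delta y\|_2$ and
\[
\|\Delta x^+\|_2^2=\|\Delta y\|_2^2-4\langle\Delta y-\Delta f,\Delta f\rangle\le\|\Delta y\|_2^2.
\]
Comparing the scheme with its fixed point, we obtain
\begin{equation}\label{eq:rate}
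\|f^k-f^*\|_2\le\varrho^k\|x^*\|_2.
\end{equation}

\underline{Step 4: Lipschitz moduli}.
Let $\ell_k:=\Lip(x^k)$. The first equation in \eqref{eq:expost} gives
\[
(1-\varrho)\Lip(a^k)\le\tfrac{1-\varrho^2}2\,\ell_{k-1}+C,
\]
and so $\Lip(a^k)\le\ell_{k-1}+C$. The second equation then gives $\Lip(y^k)\le3\varrho\,\ell_{k-1}+C$.

The objective in \eqref{eq:interim} is strongly concave with modulus one. Its gradient is
\[
\int\big[\gamma\nabla_{a_i}h_i(a_i,\theta)+y_i(\theta)\big]\,d\eta_i(\theta_{-i}\mid\theta_i)-a_i.
\]
Lemma~\ref{lem:app} and Assumption~\ref{ass:belief} therefore yield
\begin{equation}\label{eq:lipf}
\Lip(f_i^k)\le\Lip_{\theta_i}(y_i^k)+\Gamma\Lip_{\theta_{-i}}(y_i^k)+C\le(1+\Gamma)\Lip(y^k)+C.
\end{equation}
Consequently
\[
\ell_k\le(2\Gamma+3)\Lip(y^k)+C\le\varrho(6\Gamma+9)\,\ell_{k-1}+C.
\]
Since $\varrho\ge\alpha/2$ and $\alpha\Gamma\ge1$, we have $\varrho K>1$ for both values of $K$ in the theorem. Thus $\Lip(f^k)\le C(\varrho K)^k$ for $K=6\Gamma+9$. Together with \eqref{eq:rate} and Lemma~\ref{lem:approx}, this proves the general assertion.

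\underline{Step 5: two-player separable games}.
Now $\psi_i$ depends on actions only through the rival's action. Let $X_k$ be the larger of the Lipschitz moduli of $x_1^k,x_2^k$ in the player's own type. Let $Q_k$ be the larger of their moduli in the rival's type. Write $X:=X_{k-1}$ and $Q:=Q_{k-1}$.

Vary $\theta_1$ alone, and let $A_1,A_2$ be the resulting moduli of $a_1^k,a_2^k$. They are finite by Step 4. By \eqref{eq:expost},
\[
A_1\le\tfrac{1-\varrho^2}2X+\varrho A_2+C,\qquad A_2\le\tfrac{1-\varrho^2}2Q+\varrho A_1+C.
\]
Hence $2A_1\le X+\varrho Q+C$ and $2A_2\le Q+\varrho X+C$. The same holds with the players exchanged. The second equation in \eqref{eq:expost} now gives
\[
\Lip_{\theta_i}(y_i^k)\le\varrho(2X+Q)+C,\qquad\Lip_{\theta_{-i}}(y_i^k)\le\varrho(X+2Q)+C.
\]
By \eqref{eq:lipf} and $x^k=2f^k-y^k$,
\[
X_k\le3\varrho(2X+Q)+2\Gamma\varrho(X+2Q)+C,\qquad Q_k\le\varrho(X+2Q)+C.
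\]
Therefore $X_k+2Q_k\le\varrho(2\Gamma+8)(X+2Q)+C$. So $\Lip(f^k)\le C(\varrho K)^k$ for $K=2\Gamma+8$, and Lemma~\ref{lem:approx} applies again. \hfill$\square$

\subsection{Optimality of the square-root law}

\begin{theorem}[Limit of the mean-square exponent]\label{thm:ms-sharp}
Let $0<\alpha<1$, $\Gamma\ge5/4$ and $L:=\lfloor\Gamma+\sqrt{\Gamma^2-1}\rfloor$. Suppose that $\arcosh(1/\alpha)/\log L<s\le1$. Then there is a test game with uniform marginals that satisfies Assumption~\ref{ass:belief} and whose equilibrium is neither $s$-H\"older nor $s$-stable in mean square.
\end{theorem}

\noindent\textbf{Proof.}
We have $L\ge2$ and $c(L)\le\Gamma$, so Example~\ref{ex:W} satisfies Assumption~\ref{ass:belief} for every $\lambda\in(0,1)$. There $\log(1/r)=\arcosh(1/(\alpha\lambda))$. We can therefore choose $\lambda$ so close to one that $r>L^{-s}$.

Fix $k\ge1$. Partition $[0,1]$ into intervals of length $\delta=L^{-k}$, and let $\Pi$ and $\mu$ be as in Lemma~\ref{lem:hist}. The function $e_k$ has mean zero on every interval, so it is orthogonal to $\Pi W$ and to $F_\mu-b$. It is also orthogonal to $b$. Since $\langle W,e_k\rangle=r^k/2$ and $\|e_k\|_{L^2}=1/\sqrt2$,
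\[
\|W-F_\mu\|_{L^2}\ge r^k/\sqrt2,\qquad\|W-\Pi W\|_{L^2}\ge r^k/\sqrt2.
\]
As $d_2(\eta,\mu)\le(1+\Gamma)L^{-k}$ and $(rL^s)^k\to\infty$, the first inequality rules out $s$-stability.

Next, choose an interval uniformly at random, and let $X,X'$ be independent uniform points of it. Then $|X-X'|\le L^{-k}$, while
\[
\|W(X)-W(X')\|_{L^2}=\sqrt2\,\|W-\Pi W\|_{L^2}\ge r^k.
\]
This rules out the H\"older property. \hfill$\square$

\begin{corollary}\label{cor}
Let $\Gamma\ge5/4$ and $1/\Gamma\le\alpha<1$. Let $s_2$ be the supremum of those $s\in(0,1]$ for which every separable game satisfying Assumptions \ref{ass:u} and \ref{ass:belief} has an equilibrium that is $s$-H\"older in mean square. Then
\[
\frac{\arcosh(1/\alpha)}{\log(6\Gamma+9)}\le s_2\le\frac{\arcosh(1/\alpha)}{\log L}.
\]
The same bounds hold for stability. Their ratio is below five and tends to one as $\Gamma\to\infty$. For two-player games, $6\Gamma+9$ may be replaced by $2\Gamma+8$, while $L>2\Gamma-2$.
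\end{corollary}

\noindent\textbf{Proof.}
Combine Theorems~\ref{thm:ms} and~\ref{thm:ms-sharp}. For the ratio, $\Gamma<c(L+1)$ gives $6\Gamma+9<3L+13<L^5$. Finally, $\sqrt{\Gamma^2-1}\ge\Gamma-1$ gives $L>2\Gamma-2$. \hfill$\square$

\medskip
For instance, take two players, $\alpha=0.9$ and $\Gamma=5$. The uniform exponent is about $0.065$, whereas the mean-square exponent lies between $0.16$ and $0.22$.

\begin{remark}\rm
The gain is due to the common prior. In Example~\ref{ex:W}, suppose instead that each player of type $x$ is certain that the rival's type is $T(x)$, and let $b=e_0$. These beliefs are $L$-Lipschitz and leave Lebesgue measure invariant, but they do not come from a common prior with full support. The equilibrium strategy is $\sum_j\alpha^je_j$. By the proof of Theorem~\ref{thm:ms-sharp}, its mean-square H\"older exponent is at most $\log(1/\alpha)/\log L$.
\end{remark}

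\subsection{Higher-order beliefs}

The numerator in Corollary~\ref{cor} has an exact meaning that involves no metric on types. In this subsection the $\Theta_i$ are standard Borel spaces and $\eta$ is any common prior. We drop Assumption~\ref{ass:belief} and all continuity in $\theta$. We keep the rest of Assumption~\ref{ass:u}, with $u_i$ and $g_i$ bounded and measurable.

Let $\mathcal S_0$ be the $\sigma$-algebra on $\Theta$ generated by the functions $g_i(a,\cdot)$, over all $i$ and $a$. For $k\ge1$, let $\mathcal B_k^i$ be the $\sigma$-algebra on $\Theta_i$ generated by the functions
\[
\theta_i\mapsto\int\mathbf 1_E(\theta_i,\theta_{-i})\,d\eta_i(\theta_{-i}\mid\theta_i),\qquad E\in\mathcal S_{k-1}.
\]
Let $\mathcal S_k$ be generated by $\mathcal S_{k-1}$ and $\mathcal B^1_k,\dots,\mathcal B^n_k$. Thus $\mathcal B_k^i$ records the first $k$ orders of player $i$'s beliefs about payoffs. Define
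\[
\mathcal E_k:=\inf\big\{\|f-f^*\|_2:\ f_i\text{ is }\mathcal B_k^i\text{-measurable for each }i\big\}.
\]

\begin{theorem}[Mean-square influence of higher-order beliefs]\label{thm:orders}
Let $\varrho=\alpha/(1+\sqrt{1-\alpha^2})$.
\begin{itemize}
\item[(i)] Every separable game satisfies $\mathcal E_k\le C\varrho^k$.
\item[(ii)] For every $\alpha\in(0,1)$, there is a two-player quadratic game with modulus $\alpha$ in which $\mathcal E_k\ge\varrho^{k+1}$ for all $k\ge1$.
\end{itemize}
\end{theorem}

Iterating optimal responses, as in \cite{WY}, gives the bound $C\alpha^k$. Under a common prior, the number of orders of belief needed for a given mean-square accuracy thus scales as $(1-\alpha)^{-1/2}$ instead of $(1-\alpha)^{-1}$, up to logarithmic factors.

\medskip\noindent\textbf{Proof.}
\underline{Part (i)}.
Steps 1--3 in the proof of Theorem~\ref{thm:ms} yield \eqref{eq:rate} without any continuity in $\theta$. The functions $\psi(a,\cdot)$ and $\nabla_{a_i}h_i(a_i,\cdot)$ are $\mathcal S_0$-measurable. Suppose that $x^{k-1}$ is $\mathcal S_{k-1}$-measurable. Then so is $y^k$, by \eqref{eq:expost}. The gradient of the objective in \eqref{eq:interim} is then $\mathcal B_k^i$-measurable for each $a_i$. By Lemma~\ref{lem:app}, the maximizer depends continuously on this gradient in the supremum norm. Hence $f_i^k$ is $\mathcal B_k^i$-measurable and $x^k$ is $\mathcal S_k$-measurable. The claim follows by induction and \eqref{eq:rate}.

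\underline{Part (ii)}.
Use the prior $\eta_0$ of Example~\ref{ex:W} with $L=2$. Remove the dyadic rationals, which form a null set invariant under $T$ and its inverse branches. The functions $\xi_j:=\operatorname{sign}e_j$ are independent fair signs. They satisfy $U\xi_j=\xi_{j+1}$, $V\xi_{j+1}=\xi_j$ and $V\xi_0=0$.

Take the utilities in \eqref{eq:test} with $b:=\frac\alpha{2\varrho}\xi_0$. Since $c(\varrho)=1/\alpha$, the computation in Example~\ref{ex:W} shows that the equilibrium strategy is $\sum_j\varrho^j\xi_j$.

A player with signs $(\xi_0,\xi_1,\dots)$ believes that the rival's signs are $(\xi_1,\xi_2,\dots)$ with probability $1/2$. Each of the two sequences $(\pm1,\xi_0,\xi_1,\dots)$ has probability $1/4$. By induction, $\mathcal B_k^i\subset\sigma(\xi_0,\dots,\xi_k)$. The term $\varrho^{k+1}\xi_{k+1}$ is orthogonal to every function of these signs and to the other terms of the series. Hence $\mathcal E_k\ge\varrho^{k+1}$. \hfill$\square$

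\section{Concluding Remarks}\label{se:concl}

The total variation condition of \cite{SuXu} can be replaced by a Kantorovich condition, without losing Lipschitz continuity or linear stability, exactly when $\alpha\Gamma<1$. Beyond this threshold the uniform exponent is the same as for Markov decision processes. In mean square, the common prior raises its order to $\sqrt{1-\alpha}$.

Two questions remain open. First, we have not determined the mean-square exponent exactly, and our examples for it do not cover $1<\Gamma<5/4$. When $\Gamma=c(L)$ for an integer $L$, they give the upper bound $\arcosh(1/\alpha)/\arcosh\Gamma$. We do not know whether this is the true value. Second, the square-root law uses Assumption~\ref{ass:sep}. We do not know whether it holds for nonseparable games with constants independent of the curvature bound $\Lambda$.

\begin{thebibliography}{99}\small
\bibitem{Carne} T.~K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.}, 109:399--405, 1985.
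\bibitem{DMS} S.~Demko, W.~F. Moss and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.
\bibitem{Giselsson} P.~Giselsson. Tight global linear convergence rate bounds for Douglas--Rachford splitting. \emph{J. Fixed Point Theory Appl.}, 19:2241--2270, 2017.
\bibitem{Guo} S.~Guo, H.~Xu and L.~Zhang. Existence and approximation of continuous Bayesian Nash equilibria in games with continuous type and action spaces. \emph{SIAM J. Optim.}, 31:2481--2507, 2021.
\bibitem{Harder} H.~Harder and S.~Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv preprint, 2024.
\bibitem{Hardy} G.~H. Hardy. Weierstrass's non-differentiable function. \emph{Trans. Amer. Math. Soc.}, 17:301--325, 1916.
\bibitem{Harsanyi} J.~C. Harsanyi. Games with incomplete information played by ``Bayesian'' players, Part I. \emph{Management Sci.}, 14:159--182, 1967.
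\bibitem{Hinderer} K.~Hinderer. Lipschitz continuity of value functions in Markovian decision processes. \emph{Math. Methods Oper. Res.}, 62:3--22, 2005.
\bibitem{KM} A.~Kajii and S.~Morris. The robustness of equilibria to incomplete information. \emph{Econometrica}, 65:1283--1309, 1997.
\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.
\bibitem{Maran} D.~Maran, A.~M. Metelli and M.~Restelli. Tight performance guarantees of imitator policies with continuous actions. In \emph{Proc. AAAI}, 2023.
\bibitem{Meirowitz} A.~Meirowitz. On the existence of equilibria to Bayesian games with non-finite type and action spaces. \emph{Econom. Lett.}, 78:213--218, 2003.
\bibitem{RS} R.~T. Rockafellar and J.~Sun. Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. \emph{Math. Program.}, 174:453--471, 2019.
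\bibitem{Rubinstein} A.~Rubinstein. The electronic mail game: strategic behavior under ``almost common knowledge''. \emph{Amer. Econ. Rev.}, 79:385--391, 1989.
\bibitem{Samet} D.~Samet. Iterated expectations and common priors. \emph{Games Econom. Behav.}, 24:131--141, 1998.
\bibitem{SuXu} Z.~Su and H.~Xu. Existence and uniqueness theorem of continuous and monotone Bayesian Nash equilibrium and stability analysis. arXiv:2511.15457, 2025.
\bibitem{TaoXu} Y.~Tao and H.~Xu. Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees. arXiv:2609.08274, 2026.
\bibitem{Ui} T.~Ui. Bayesian Nash equilibrium and variational inequalities. \emph{J. Math. Econom.}, 63:139--146, 2016.
\bibitem{WY} J.~Weinstein and M.~Yildiz. Impact of higher-order uncertainty. \emph{Games Econom. Behav.}, 60:200--212, 2007.
\end{thebibliography}

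\appendix
\section{Appendix}

\subsection{Stability of strongly concave maximization}

The following standard estimate is a form of \cite[Lemma A.1]{SuXu}.

\begin{lemma}\label{lem:app}
Let $\phi$ and $\tilde\phi$ be differentiable on a compact convex set, with maximizers $a$ and $\tilde a$. If $\phi$ is strongly concave with modulus one, then
\[
\|a-\tilde a\|\le\|\nabla\phi(\tilde a)-\nabla\tilde\phi(\tilde a)\|.
\]
\end{lemma}

\noindent\textbf{Proof.}
Optimality gives $\nabla\phi(a)^\top(a-\tilde a)\ge0\ge\nabla\tilde\phi(\tilde a)^\top(a-\tilde a)$. Hence
\[
\|a-\tilde a\|^2\le\big(\nabla\phi(\tilde a)-\nabla\phi(a)\big)^\top(a-\tilde a)\le\big(\nabla\phi(\tilde a)-\nabla\tilde\phi(\tilde a)\big)^\top(a-\tilde a),
\]
and the Cauchy--Schwarz inequality completes the proof. \hfill$\square$

\end{document}
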